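\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}

\begin{document}

\title{Permanent Effects of Vanishing Reputations: A Counterexample to the Cripps--Mailath--Samuelson Continuity Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reputation games with a fixed discount factor, simultaneous moves and full-support public monitoring, where a long-lived player who may be a Stackelberg commitment type faces short-lived players. Cripps, Mailath, and Samuelson showed that the strategic type's reputation vanishes, and conjectured that some complete-information equilibrium payoff can be approximated at all small priors. We disprove this conjecture. For every discount factor we construct open sets of $3\times3$ games, with a small effort cost and many weak signals of the long-lived player's action, in which the strategic type behaves identically in all Nash equilibria and cycles forever with the logarithm of his vanishing reputation. For every interior prior, the long-run frequency of cooperation is close to a prescribed number. Any number in $[0,1]$ can be prescribed by changing only the signal distribution of an action that the strategic type never takes. In these games equilibrium payoffs oscillate as the prior tends to zero, and no equilibrium is stationary Markov in the posterior. Finally, we prove the conjecture for the two-signal product choice game with a constant effort cost and public randomization.
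\end{abstract}

\section{Introduction}

A firm may work hard because its customers are unsure what kind of firm it is. When customers see noisy but informative records of its conduct, their doubt eventually disappears. It is then natural to expect that the doubt stops mattering too, so that a long relationship can settle into the low-effort outcome that would have been an equilibrium without it.

Cripps, Mailath, and Samuelson \cite{CMS} proved that the doubt disappears. They obtained the second statement only under a hypothesis on the continuity of equilibrium payoffs at small priors, which they conjectured to be redundant. In this paper we show that the hypothesis and the statement can both fail. A doubt that tends to zero can dictate behavior forever, in every equilibrium. We first review the earlier work and then describe our results.

\subsection{Related Literature}

Reputation models go back to Kreps and Wilson \cite{KW} and Milgrom and Roberts \cite{MR}. Fudenberg and Levine \cite{FL89,FL92} and Gossner \cite{Gossner} bound the equilibrium payoffs of a long-lived player. These bounds need him to be patient relative to the prior, and they lose their force when the prior tends to zero at a fixed discount factor.

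Under full-support monitoring that identifies actions, the posterior probability of a commitment to non-equilibrium play tends to zero when the player is strategic \cite{CMS}. Theorem 3 of \cite{CMS} adds that, under the continuity hypothesis, some equilibrium ends with high probability in perpetual play of a strict stage-game equilibrium. Dalk\i ran \cite{Dalkiran} proved upper hemicontinuity at the zero prior: a small doubt creates no new payoffs. The conjecture is about the opposite direction, namely whether an old payoff must survive.

Dalk\i ran and Y\"uksel \cite{DY}, whose paper is our starting point, treat the posterior as the state of a control problem, in a model where the short-lived player sees a signal before moving. They obtain continuity in the prior, and from it the conjecture, assuming that the short-lived players are almost never indifferent or that the players have identical payoffs. Their reduction to Markov equilibria assumes that indifference almost never occurs or is resolved in favor of the long-lived player. They also ask whether reputations cycle at a fixed discount factor. We work in the simultaneous-move model of \cite{CMS} and make no assumption on ties.

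Lasting or cyclical reputation effects are known when types are replaced over time \cite{EGW} or when access to the history is restricted \cite{Ekmekci,Liu}. In those models the doubt does not vanish. Faingold and Sannikov \cite{FS} give conditions for a unique equilibrium in continuous time, where the complete-information game supports only static equilibrium play. Weinstein and Yildiz \cite{WY} select equilibria of infinite-horizon games by perturbing higher-order beliefs. Here there is a common prior, one permanent commitment type, and a complete record of signals.

Three ideas in our proofs have well-known sources. Induction from a region where an action is dominant is the contagion argument of \cite{Rubinstein,CvD}. Mixing so that the posterior lands exactly on a threshold is from \cite{KW}. That the reply at such a threshold may have to depend on the preceding state was observed in bargaining by Fudenberg, Levine, and Tirole \cite{FLT}.

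{\bf Contributions of the paper.} For every discount factor $\delta$, accuracy $\eps$ and target $\theta\in[0,1]$, we construct an open set of finite games that satisfy the assumptions under which reputations vanish in \cite{CMS}. The games depend on these parameters, and they have a small effort cost and many weak signals. The commitment type plays the pure Stackelberg action. In these games, for every interior prior: (i) The strategic type's mixed action is the same function of the posterior in all Nash equilibria. (ii) No equilibrium is stationary Markov in the posterior. (iii) The posterior tends to zero, but play never settles on the unique, strict stage-game equilibrium, and cooperation has long-run frequency within $\eps$ of $\theta$. (iv) The strategic type's continuation payoff is always at least $\delta\theta-\eps$. For $\theta=1$ and $\delta$ near one, this is a nearly Stackelberg payoff bound that is uniform in the prior and in time. In addition, (v) no payoff can be approximated by equilibrium payoffs at all small priors, so the conjecture is false. In the other direction, (vi) we prove the conjecture, at every discount factor, for the two-signal product choice game with a constant effort cost and public randomization.

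Section II presents the model and two examples. Section III constructs the games and determines equilibrium behavior. Section IV treats long-run play and payoff bounds. Section V treats continuity in the prior. The longer proofs are in the Appendix.

\section{The Model}

A long-lived Player 1, with discount factor $\delta\in(0,1)$, meets a new short-lived Player 2 in each period $t=0,1,\dots$

{\bf The stage game.} The players simultaneously choose actions $a$ and $b$ from finite sets and receive $u^1(a,b)$ and $u^2(a,b)$. A public signal $y$ is then drawn from a distribution $\rho_a$ with full support on a finite set $Y$. For a mixed action $\alpha$, we write $\rho_\alpha$ for the corresponding mixture.

{\bf The information structure.} With probability $\mu_0\in(0,1)$, Player 1 is a commitment type who always plays a fixed action $a^*$. Otherwise he is the strategic type, who maximizes the expectation of $(1-\delta)\sum_t\delta^tu^1(a_t,b_t)$. His type and actions are private. The public history $h$ contains all past signals. It may also contain the past actions of Player 2, and the outcomes of a public randomization device drawn at the start of each period. Our results hold with or without either addition, except that Theorem \ref{positive} uses the device.

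{\bf Equilibrium.} We consider all Nash equilibria. They exist by the usual truncation argument \cite{FL83}. Fix one. By full support, the null sets of public histories of a given length are the same for both types and for all strategies of Player 1. Statements about histories are always meant outside such null sets.

At a history $h$, let $\mu$ be the posterior probability of the commitment type, $x=\log(\mu/(1-\mu))$, $\alpha$ the conditional distribution of the strategic type's action, and $\beta$ the mixed action of Player 2. Then $\beta$ is a best reply to $\mu a^*+(1-\mu)\alpha$, and the signal $y$ moves $x$ to
\begin{equation}\label{bayes}
x+\log\frac{\rho_{a^*}(y)}{\rho_\alpha(y)}.
\end{equation}
Let $V(h)$ be the strategic type's optimal continuation payoff against the strategies of the Player 2s. It depends only on the public history, because those strategies do. Let $V_y$ be the conditional expectation of next period's $V$ given $h$ and $y$. Then
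\begin{equation}\label{bellman}
V(h)=\max_a\Big\{(1-\delta)u^1(a,\beta)+\delta\sum_y\rho_a(y)V_y\Big\},
\end{equation}
and $\alpha$ is supported on the maximizers.

{\bf The conjecture.} Let $E(\mu_0)$ be the set of equilibrium payoffs of the strategic type, and $E(0)$ the corresponding set under complete information. The setting of \cite{CMS} requires that the vectors $\rho_a$ be linearly independent, that $a^*$ have a unique best reply, and that $a^*$ not be a best reply to it. The conjecture attached to \cite[Theorem 3]{CMS}, also recorded in \cite[Section V]{DY}, is that the following continuity hypothesis is then redundant:
\begin{quote}
(CH) For every $\nu>0$ there are $v\in E(0)$ and $\bar\mu>0$ such that, for all $\mu_0\in(0,\bar\mu)$, some element of $E(\mu_0)$ is within $\nu$ of $v$.
\end{quote}
We let $v$ depend on $\nu$, which is the weakest reading.

\subsection{Motivating Example I: Product Choice with Two Signals}\label{ex1}

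A firm chooses low or high effort, $a\in\{L,H\}$. A consumer chooses whether to buy, $b\in\{0,1\}$. The firm receives $b-c1_{\{a=H\}}$, where $0<c<1$. The consumer's gain from buying is the probability of $H$ minus a threshold $\tau\in(0,1)$. The signals are $+$ and $-$, with $\rho_a(+)=q_a$ and $0<q_L<q_H<1$. The commitment type plays $H$. For $c=\tau=1/2$, these are the product choice payoffs of \cite{DY}, up to normalization. We will see that (CH) holds here.

\subsection{Motivating Example II: A Firm with a Premium Product}\label{ex2}

Now the firm can also make a costly premium product, by choosing $S$. The consumer buys nothing ($b=0$), the standard product ($b=1$), or the premium product ($b=2$). With $0<c<1$, the payoffs are
\[
\begin{array}{c|ccc}
 & b=0 & b=1 & b=2\\ \hline
L & 0,\ 0 & 1,\ -1 & 2,\ -1\\
H & -2c,\ 0 & 1-c,\ 1 & 2-c,\ -1\\
S & -1,\ 0 & 0,\ -1 & 1,\ 3
\end{array}
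\]
The action $L$ is strictly dominant. The unique best replies to $L,H,S$ are $0,1,2$. Thus $(L,0)$ is the unique stage-game equilibrium, and it is strict. The unique pure Stackelberg action is $S$, with payoff $1$. The commitment type plays $S$, and we call $(H,1)$ \emph{cooperation}. Under complete information, repeating $(L,0)$ forever is an equilibrium. We will choose the signals so that this outcome does not survive any positive prior, even in the long run.

\section{Equilibrium Behavior}

The mechanism is as follows. When the posterior is high, the consumer buys the premium product. Her purchase therefore jumps upward at some belief. The signals will make $H$ profitable exactly when the posteriors that follow the informative signals lie on both sides of an upward jump. This creates an interval of lower beliefs at which the consumer buys the standard product. Its left endpoint is a new upward jump, and the argument repeats. Discounting does not weaken the chain, because each new jump has size one.

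Two things could break the chain. Downward jumps also affect incentives, and some signal leads to lower beliefs at which play has not yet been determined. The construction deals with both.

\subsection{Construction of the Monitoring Structure}\label{construction}

Fix $\delta,\eps\in(0,1)$. The parameters are chosen in the order in which they appear.

{\bf The weights.} Choose $\Lambda\in\mathbb{Z}+\frac12$ with $\Lambda\ge2/\eps$, and an integer $\bar\ell\ge1$ with $\Lambda/(\Lambda+\bar\ell)\le\eps/2$. Put
\[
\theta_\ell=\frac{\Lambda}{\Lambda+\ell}\quad(1\le\ell\le\bar\ell),\qquad \omega=\frac1{10(\Lambda+\bar\ell)}.
\]
Consecutive terms of $1,\theta_1,\dots,\theta_{\bar\ell},0$ differ by at most $\eps/2$. To each target $\theta\in[0,1]$ we can therefore assign an $\ell$ with $|\theta_\ell-\theta|\le\eps/2$. Note that $\omega\le\eps/20$ and $\omega<\min\{\theta_\ell,1-\theta_\ell\}$.

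Let $\varphi(s)=5[s+\Lambda(2+\cos2\pi s)]$. Since $\ell$ is an integer and $\Lambda>2$ is a half-integer,
\begin{equation}\label{phi}
\varphi(s)\ge5\ \text{ for } s\ge-1,\qquad \varphi(s)-\varphi(s-\ell)=5\ell,\qquad \varphi(0)-\varphi(\Lambda)=5\Lambda .
\end{equation}
The function $\varphi$ has Lipschitz constant $K=5(1+2\pi\Lambda)$. Choose an integer $n$ such that $\kappa=\Lambda/n$ satisfies $K\kappa\le1/20$. Define
\[
D_0=D_{n+1}=0,\qquad D_i=\varphi(i\kappa)\quad(1\le i\le n),\qquad d_i=D_i-D_{i+1}\quad(0\le i\le n).
\]
Then $\sum_id_i=0$ and $d_0<0<d_n$.

{\bf The signals.} Throughout, $C$ stands for finitely many constants that depend only on $\Lambda$, $\bar\ell$ and $n$. Choose an integer $N\ge10/\kappa$ so large that, for each of them,
\begin{equation}\label{N}
C/N\le(1-\delta)^2\omega .
\end{equation}
In particular $K/N\le1/200$. There are $n+1$ \emph{probes} $i=0,\dots,n$, which carry the incentives. There are $N^2$ \emph{mixers} $[m]$, $m=1,\dots,N^2$, which average out the future. There is also one rare signal $*$. With small $\lambda,\eta>0$ to be chosen, set
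\[
\begin{array}{c|c|c|c}
y & \rho_L(y) & \rho_H(y)-\rho_L(y) & r_y\\ \hline
i & 1/(N(n+1)) & \eta d_i & \ell+i\kappa\\
{[m]} & (1-2/N)/N^2 & 0 & 1+m/N\\
{*} & 1/N & 0 &
\end{array}
\]
Let $\rho_S(y)=\rho_L(y)e^{\lambda r_y}$ for $y\ne*$, and put the remaining mass of $\rho_S$ on $*$. From now on, $\alpha\in[0,1]$ denotes the mixture $\alpha H+(1-\alpha)L$, and
\[
j_y(\alpha)=\frac1\lambda\log\frac{\rho_S(y)}{\rho_\alpha(y)}.
\]

{\bf The small parameters.} Choose $\lambda$ so that, for every $\ell\le\bar\ell$, the distribution $\rho_S$ has full support,
\begin{equation}\label{close}
6\|\rho_S-\rho_L\|_1<1-\delta,
\end{equation}
and the negative constant $j_*$ is irrational. The last requirement excludes only countably many $\lambda$. Indeed, $\lambda j_*$ is strictly concave in $\lambda$ and vanishes at $0$, so $j_*$ is strictly decreasing in $\lambda$.

Next choose $\eta$ so that $\rho_H$ has full support, the cost $c:=\delta\eta$ is less than $1/N$, and, for every $\ell\le\bar\ell$,
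\begin{equation}\label{steps}
|j_y(\alpha)-r_y|<1/N,\qquad \lambda|j_y'(\alpha)|<1\qquad(y\ne*,\ 0\le\alpha\le1).
\end{equation}

Let $G(\theta)$ be Example II with this cost and this monitoring. \emph{Only $\rho_S$ depends on $\theta$.} The vector $\rho_H-\rho_L$ is nonzero and vanishes at $*$, while $\rho_S(*)<\rho_L(*)$. Hence $\rho_L,\rho_H,\rho_S$ are linearly independent.

{\bf The open set.} Let $\G(\theta)$ be a small open neighborhood of $G(\theta)$ in the space of all $(u^1,u^2,\rho_L,\rho_H,\rho_S)$. We take it small enough to preserve full support, linear independence, (\ref{close}), (\ref{steps}), and the dominance, best-reply and Stackelberg comparisons of Example II. We also preserve the following properties of $G(\theta)$:
\begin{itemize}
\item $|u^1|<3$, $u^1(L,b)-u^1(S,b)>1/2$, and $|u^1(a,b)-b|<3/N$ for $a\in\{L,H\}$;
\item $\rho_L$ and $\rho_H$ are within $5/N$, in $\|\cdot\|_1$, of the uniform distribution on the mixers;
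\item $\rho_H(0)<\rho_L(0)$ and $\rho_H(n)>\rho_L(n)$, so $j_0$ is strictly increasing and $j_n$ is strictly decreasing.
\end{itemize}
The proofs shrink $\G(\theta)$ finitely many more times, never in a way that depends on the prior or on the equilibrium.

By (\ref{bellman}) and (\ref{close}), the payoff from $L$ exceeds that from $S$ by at least $(1-\delta)/2-3\|\rho_S-\rho_L\|_1>0$. Thus \emph{the strategic type never plays $S$}.

\subsection{The Cycle of Beliefs}

Fix a game in $\G(\theta)$. Let $x^*$ be the log-odds at which Player 2 is indifferent between $b=0$ and $b=2$ when $\alpha=0$. In $G(\theta)$ this corresponds to $\mu=1/4$. We use the state
\[
z=(x-x^*)/\lambda .
\]
By (\ref{bayes}), the signal $y$ moves $z$ to $z_y=z+j_y(\alpha)$. For the probes, $z_0<z_1<\dots<z_n$, since $\kappa>2/N$. They span the \emph{window}
\[
I(z,\alpha)=[z+j_0(\alpha),\ z+j_n(\alpha)].
\]
Both of its endpoints move inward as $\alpha$ increases:
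\begin{equation}\label{nested}
I(z,\alpha')\subset\operatorname{int}I(z,\alpha)\qquad\text{if }\alpha'>\alpha .
\end{equation}
Our first lemma defines the candidate behavior from the primitives alone.

\begin{lemma}\label{cycle}
There are \emph{switching points} $0=e_0>f_0>e_1>f_1>\cdots$ satisfying
\begin{equation}\label{spacing}
|e_k-f_k-\ell|<1/N,\qquad |e_k-e_{k+1}-(\Lambda+\ell)|<1/N
\end{equation}
with the following property. Define
\[
\alpha^*(z)=\max\{\alpha\in[0,1]: I(z,\alpha)\text{ contains some }e_k\},\qquad
b^*(z)=\begin{cases}2,&z>0,\\ 0,&f_k<z<e_k,\\ 1,&e_{k+1}<z<f_k,\end{cases}
\]
where $\max\emptyset=0$. If the strategic type plays $\alpha^*(z)$ at state $z$, then Player 2's unique best reply is $b^*(z)$, except at a switching point, where her best replies are the two adjacent values of $b^*$. Moreover, $\alpha^*(z)=b^*(z)\in\{0,1\}$ whenever $z<0$ is farther than $2/N$ from every switching point.
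\end{lemma}

\noindent{\bf Proof.} See the Appendix.

\subsection{Uniqueness of Equilibrium Behavior}

Call an equilibrium \emph{regular above $\bar z$} if, at histories with $z\ge\bar z$, Player 2 plays $b^*(z)$, or a mixture of the two adjacent values when $z$ is a switching point. Let $\gamma(h)$ be the mean of $b$ under $\beta(h)$.

We need an approximation to the value of the future. Let $\bar b(z)=\theta_\ell$ for $z\le0$ and $\bar b(z)=2$ for $z>0$, and put
\[
(Tg)(z)=\frac1N\int_1^{N+1}g(z+s)\,ds,\qquad F=(1-\delta)\sum_{t\ge1}\delta^{t-1}T^t\bar b .
\]
Then $\theta_\ell\le F\le2$ and $F=T((1-\delta)\bar b+\delta F)$. It follows that $F$ has Lipschitz constant $2/N$. By dominated convergence, $F(z)\to\theta_\ell$ as $z\to-\infty$.

\begin{lemma}\label{value}
If an equilibrium is regular above $\bar z$, then at histories with $z\ge\bar z$,
\[
|V(h)-(1-\delta)\gamma(h)-\delta F(z)|\le\frac{C}{N(1-\delta)}\le(1-\delta)\omega .
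\]
\end{lemma}

\noindent{\bf Proof.} See the Appendix.

Lemma \ref{value} assumes nothing about play below $\bar z$. It shows that differences in value between nearby states are essentially differences in the current purchase. The weights $d_i$ are designed to detect the upward jumps of that purchase.

\begin{lemma}\label{incentive}
Suppose that an equilibrium is regular above $\bar z$. Consider a history with state $z\ge\bar z-1/2$ and mixed action $\alpha$. If the interior of $I(z,\alpha)$ contains some $e_k$, then $H$ is strictly better than $L$. If $I(z,\alpha)$ contains no $e_k$, then $L$ is strictly better than $H$.
\end{lemma}

\noindent{\bf Proof.} See the Appendix.

\begin{theorem}\label{unique}
Consider any game in $\G(\theta)$, any prior $\mu_0\in(0,1)$ and any Nash equilibrium. At almost every history the strategic type's mixed action is $\alpha^*(z)$. Player 2 plays $b^*(z)$, or a mixture of the two adjacent values if $z$ is a switching point.
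\end{theorem}

\noindent{\bf Proof.} If $\mu\ge1/2$, then $b=2$ is the unique best reply whatever $\alpha$ is. In $G(\theta)$ its advantage is at least $1$, so this also holds nearby. The equilibrium is therefore regular above some large $\bar z$.

Suppose it is regular above $\bar z$, and consider a history with $z\ge\bar z-1/2$. If $\alpha>\alpha^*(z)$, the window contains no $e_k$. Lemma \ref{incentive} then gives $\alpha=0$, a contradiction. If $\alpha<\alpha^*(z)$, then by (\ref{nested}) the interior of the window contains some $e_k$. Lemma \ref{incentive} then gives $\alpha=1$, again a contradiction. Hence $\alpha=\alpha^*(z)$, and by Lemma \ref{cycle} the equilibrium is regular above $\bar z-1/2$. Induction covers every state. \qed

The strategic type's behavior is thus Markov. This cannot be true of Player 2 as well. Call an equilibrium \emph{stationary Markov} if both players' mixed actions are time-independent functions of the posterior and, if there is a device, its current outcome.

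\begin{theorem}\label{markov}
For every game in $\G(\theta)$ and every $\mu_0\in(0,1)$, no Nash equilibrium is stationary Markov. In every Nash equilibrium there is positive probability that Player 2 is indifferent and takes the best reply that is worse for Player 1 in the stage game.
\end{theorem}

\noindent{\bf Proof.} See the Appendix.

\begin{remark}
Theorem \ref{markov} does not contradict the conditional results of \cite{DY}. It shows that, with simultaneous moves, their assumption on ties can fail in every equilibrium, for an open set of games and for all interior priors.
\end{remark}

\section{Long-Run Play and a Payoff Bound Uniform in the Prior}

The state drifts to $-\infty$, but the pattern of Lemma \ref{cycle} extends all the way there. Play therefore keeps alternating between $(H,1)$ and $(L,0)$.

\begin{theorem}\label{longrun}
Consider any game in $\G(\theta)$, any $\mu_0\in(0,1)$ and any Nash equilibrium. Conditional on the strategic type, almost surely:
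\begin{itemize}
\item[(i)] $\mu_t\to0$;
\item[(ii)] all limit points of the empirical frequencies of $(H,1)$ and $(L,0)$ are positive, and are within $\eps$ of $\theta$ and $1-\theta$, respectively.
\end{itemize}
In particular, the probability that the strict stage-game equilibrium is eventually played in every period is zero.
\end{theorem}

\noindent{\bf Proof.} See the Appendix.

\begin{remark}
Since $S$ is never optimal, the complete-information games $G(\theta)$, $\theta\in[0,1]$, all have the same equilibrium outcomes. By Theorem \ref{longrun}, an arbitrarily unlikely commitment type selects their long-run frequency of cooperation. Up to $\eps$, every frequency is selected by some choice of his signal distribution.
\end{remark}

\begin{theorem}\label{bound}
For every game in $\G(\theta)$, every $\mu_0\in(0,1)$ and every Nash equilibrium, at almost every history,
\[
V(h)\ge\delta\theta-\eps .
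\]
When the posterior is sufficiently small, also $V(h)\le\delta\theta+(1-\delta)+\eps$.
\end{theorem}

\noindent{\bf Proof.} By Theorem \ref{unique}, Lemma \ref{value} applies at all states. The lower bound follows from $\gamma\ge0$, $F\ge\theta_\ell\ge\theta-\eps/2$ and $\omega\le\eps/20$. For sufficiently negative $z$ we have $0\le\gamma\le1$ and $|F(z)-\theta_\ell|\le(1-\delta)\omega$. Then
\begin{equation}\label{limit}
|V(h)-\delta\theta_\ell-(1-\delta)\gamma(h)|\le2(1-\delta)\omega,
\end{equation}
which gives the upper bound. \qed

For example, let $\delta\ge1-\eps$. In $G(1)$ the pure Stackelberg payoff is $1$, and $0$ is an equilibrium payoff under complete information. With any interior prior, the strategic type's continuation payoff is at least $1-2\eps$ in every period of every equilibrium.

\section{Continuity of Payoffs in the Prior}

We now return to the conjecture.

\begin{theorem}\label{negative}
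For every game in $\G(\theta)$ there are sequences of priors $\mu^{(k)}\to0$ and $\tilde\mu^{(k)}\to0$ such that
\[
\inf_k\ \inf E(\mu^{(k)})\ \ge\ \sup_k\ \sup E(\tilde\mu^{(k)})+\frac{1-\delta}{2}.
\]
Hence, for every $\delta\in(0,1)$, (CH) fails on a nonempty open set of games of the form described in Section II. These games satisfy the requirements of \cite{CMS} listed there, and have a strict stage-game equilibrium.
\end{theorem}

\noindent{\bf Proof.} For all large $k$, choose $\mu^{(k)}$ with state in $(e_{k+1},f_k)$ and $\tilde\mu^{(k)}$ with state in $(f_k,e_k)$. By Theorem \ref{unique}, the initial value of $\gamma$ is $1$ in the first case and $0$ in the second, in every equilibrium. By (\ref{limit}) the gap is at least $(1-\delta)(1-4\omega)>(1-\delta)/2$. So for $\nu<(1-\delta)/4$ no real number $v$ has the property in (CH). The other properties were verified in Sections \ref{ex2} and \ref{construction}. \qed

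This is consistent with \cite{Dalkiran}. Every limit point of equilibrium payoffs is a complete-information payoff, but which ones are approached depends on the sequence of priors.

In Example I the strategic type can imitate the commitment type exactly, which freezes the posterior. Together with the binary signal, this rules out a persistent cycle.

\begin{theorem}\label{positive}
Consider the product choice game of Section \ref{ex1} with public randomization. For every $\delta\in(0,1)$ and all admissible $c,\tau,q_L,q_H$,
\[
\lim_{\mu_0\to0}\min E(\mu_0)=0 .
\]
Thus (CH) holds with $v$ equal to the stage-game equilibrium payoff. Moreover, as $\mu_0\to0$, there are equilibria in which $(L,0)$ is played in every period with probability $1-O(\mu_0)$.
\end{theorem}

\noindent{\bf Proof.} See the Appendix.

\section{Conclusion}

We have shown that the disappearance of a reputation need not end its effects. At any fixed discount factor there are open sets of games in which one arbitrarily unlikely Stackelberg type determines the strategic type's behavior forever, and in which the continuity conjecture of \cite{CMS} fails.

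Our games are built for the given discount factor, their effort cost is small, and their signals depend only on Player 1's action. We do not know whether (CH) holds in each fixed game once Player 1 is patient enough, or whether Theorem \ref{positive} extends to more than two signals. We also leave open the sequential-move model of \cite{DY} without an assumption on ties.

\appendix

\subsection{Proof of Lemma \ref{cycle}.}

Write $\mu(z)$ for the belief at state $z$. In $G(\theta)$, Player 2's payoffs from $b=0,1,2$ are
\[
0,\qquad 2(1-\mu)\alpha-1,\qquad 4\mu-1 .
\]
The following two facts therefore hold on a small enough $\G(\theta)$.
\begin{itemize}
\item[(a)] If $\alpha=0$, the best reply is $0$ for $z<0$ and $2$ for $z>0$. At $z=0$ the best replies are $0$ and $2$.
\item[(b)] If $z\le-1/2$, then $\mu(z)<1/4$, and $b=2$ is not a best reply for any $\alpha$.
\end{itemize}

Let $\Phi(\mu,\alpha)$ be the advantage of $b=1$ over $b=0$. For $e\le0$ and $y\in\{0,n\}$, consider
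\[
\Psi(\alpha)=\Phi\big(\mu(e-j_y(\alpha)),\alpha\big).
\]
By (\ref{steps}) and (b), the belief in this formula is below $1/4$, and its derivative in $\alpha$ is at most $1/4$ in absolute value. For $\Phi=2(1-\mu)\alpha-1$, this gives $\Psi'\ge1$, $\Psi(3/8)\le-1/4$ and $\Psi(3/4)\ge1/8$. In general $\Phi$ is a polynomial whose coefficients depend continuously on $u^2$. So, on a small enough $\G(\theta)$ and for all $e\le0$, the function $\Psi$ is strictly increasing and has a unique zero $\alpha_y(e)\in(3/8,3/4)$. Define
\[
e_0=0,\qquad f_k=e_k-j_0(\alpha_0(e_k)),\qquad e_{k+1}=e_k-j_n(\alpha_n(e_k)).
\]
Since $r_0=\ell$ and $r_n=\ell+\Lambda$, the ordering of these points and (\ref{spacing}) follow from (\ref{steps}).

The window $I(z,0)$ contains $e_k$ exactly when $z\in B_k=[e_k-j_n(0),\,e_k-j_0(0)]$. The intervals $B_k$ lie below $-1/2$. They are disjoint, because their common length is less than $\Lambda+2/N$, which is less than the distance between any two of the $e_k$. Outside them $\alpha^*=0$, and (a) applies. Each $B_k$ has three parts, on which (b) applies.
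\begin{itemize}
\item On the left part, $z=e_k-j_n(\alpha)$ with $\alpha\in[0,1]$, and $\alpha^*(z)=\alpha$. Here $z$ increases with $\alpha$, so $\Phi$ has the sign of $z-e_{k+1}$.
\item On the middle part, $[e_k-j_n(1),\,e_k-j_0(1)]$, we have $\alpha^*=1$. Since $\mu<1/4$, we have $\Phi>1/2$ in $G(\theta)$, and $\Phi>0$ nearby.
\item On the right part, $z=e_k-j_0(\alpha)$ and $\alpha^*(z)=\alpha$. Here $z$ decreases with $\alpha$, so $\Phi$ has the sign of $f_k-z$.
\end{itemize}
This proves the statement about best replies. The last statement holds because the left part lies within $2/N$ of $e_{k+1}$, and the right part within $2/N$ of $f_k$. \qed

\subsection{Proof of Lemma \ref{value}.}

We begin with a counting estimate. Fix any $z$ and $\alpha$. Let $g_1,\dots,g_{N^2}\in[0,2]$ satisfy $g_m=b^*(z_{[m]})$ whenever $z_{[m]}$ is farther than $2/N$ from every switching point. We claim that
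\begin{equation}\label{count}
\Big|\frac1{N^2}\sum_mg_m-(T\bar b)(z)\Big|\le\frac CN .
\end{equation}

Divide $[z+1,z+N+1]$ into $N^2$ cells of length $1/N$. By (\ref{steps}), the $m$th cell lies within $2/N$ of $z_{[m]}$. So $b^*=g_m$ on that cell unless a switching point is within $2/N$ of $z_{[m]}$. Each switching point spoils at most six cells. Switching points are more than $1/2$ apart, so at most $CN$ cells are spoiled. The average of the $g_m$ is therefore within $C/N$ of $(Tb^*)(z)$.

Next, by (\ref{spacing}), the integral of $b^*-\bar b$ over a full cycle $[e_{k+1},e_k]$ satisfies
\[
|(f_k-e_{k+1})-\theta_\ell(e_k-e_{k+1})|\le3/N .
\]
The interval $[z+1,z+N+1]$ contains at most $N$ full cycles and two partial ones, and $b^*=\bar b$ on $(0,\infty)$. Hence $|Tb^*-T\bar b|\le C/N$, which proves (\ref{count}).

Now let $M$ be the essential supremum of $|V(h)-(1-\delta)\gamma(h)-\delta F(z)|$ over histories of all lengths with $z\ge\bar z$. It is finite. Take such a history, and let $\gamma_y$ be the conditional expectation of next period's $\gamma$ given $h$ and $y$. We have $|u^1(\alpha,\beta)-\gamma(h)|<3/N$ and $|V_y|\le3$. Also, $\rho_\alpha$ is within $5/N$ of the uniform distribution on the mixers. So (\ref{bellman}) gives
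\[
\Big|V(h)-(1-\delta)\gamma(h)-\frac{\delta}{N^2}\sum_mV_{[m]}\Big|\le\frac CN .
\]
Every mixer raises the state. Therefore
\[
|V_{[m]}-(1-\delta)\gamma_{[m]}-\delta F(z_{[m]})|\le M,
\]
and, by regularity, (\ref{count}) applies to $g_m=\gamma_{[m]}$. Since $F$ is Lipschitz, the average of the $F(z_{[m]})$ is within $C/N$ of $(TF)(z)$. Using $F=(1-\delta)T\bar b+\delta TF$, we obtain $M\le\delta M+C/N$. Together with (\ref{N}), this proves the lemma. \qed

\subsection{Proof of Lemma \ref{incentive}.}

\emph{Step 1: the gain from $H$.} Let $\Gamma$ be the payoff from $H$ minus the payoff from $L$ in (\ref{bellman}), divided by $(1-\delta)c$. In $G(\theta)$, since $c=\delta\eta$,
\[
\Gamma=\frac1{1-\delta}\sum_{i=0}^nd_iV_i-1-\beta(0).
\]
Because $|V_y|\le3$, this formula holds up to an error of $1/10$ on a small enough $\G(\theta)$. Each probe raises the state by more than $1/2$, so $z_i\ge\bar z$ and Lemma \ref{value} applies to $V_i$. Moreover $\sum_id_i=0$ and $|F(z_i)-F(z)|\le C/N$. With $J=\sum_id_i\gamma_i$, it follows from (\ref{N}) that
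\begin{equation}\label{gain}
\big|\Gamma-(J-1-\beta(0))\big|\le\frac1{10}+\frac{C}{N(1-\delta)^2}\le\frac15 .
\end{equation}
It thus suffices to show that $J\ge4$ in the first case of the lemma, and $J\le0$ in the second.

\emph{Step 2: the contribution of one jump.} For a switching point $\xi$, put $\chi_i=1$ if $z_i>\xi$ and $\chi_i=0$ if $z_i<\xi$. If $z_i=\xi$, let $\chi_i$ be the probability that, after probe $i$, Player 2 plays the value of $b^*$ to the right of $\xi$. Let $R(\xi)=\sum_id_i\chi_i$. Then $R(\xi)=0$ if $\xi$ is outside the window. Writing $b^*$ as a sum of its jumps and using regularity,
\begin{equation}\label{jumps}
J=2R(e_0)+\sum_{k\ge1}R(e_k)-\sum_{k\ge0}R(f_k).
\end{equation}
If $z_{i-1}<\xi<z_i$, then $R(\xi)=D_i$. If $\xi=z_i$, then $R(\xi)=\chi_iD_i+(1-\chi_i)D_{i+1}$. In particular $R\ge0$.

Put $s(\xi)=\xi-z-\ell$. Every index $i'$ of a term $D_{i'}$ in these formulas satisfies $|i'\kappa-s(\xi)|\le\kappa+1/N$, and $K(\kappa+1/N)<1/10$. The zero terms $D_0$ and $D_{n+1}$ occur only when $\xi$ is an endpoint of the window. Hence
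\begin{equation}\label{R}
\begin{aligned}
R(\xi)&\le\varphi(s(\xi))+1/10&&\text{for }\xi\in I(z,\alpha),\\
R(\xi)&\ge\varphi(s(\xi))-1/10&&\text{for }\xi\in\operatorname{int}I(z,\alpha).
\end{aligned}
\end{equation}
Throughout the window, $-1/N<s(\xi)<\Lambda+1/N$.

\emph{Step 3: adding the jumps.} If the window contains no $e_k$, then $J\le0$ by (\ref{jumps}).

Suppose that $e_k$ is in its interior, and let $s=s(e_k)$. The window is shorter than $\Lambda+2/N$. By (\ref{spacing}), consecutive $e$'s, and consecutive $f$'s, are more than $\Lambda+1-3/N$ apart. So the window contains at most one other switching point, which is $f_k$ or $f_{k-1}$. We apply (\ref{phi}), (\ref{R}) and $K/N\le1/200$ in each case.
\begin{itemize}
\item If it contains neither, then $J\ge\varphi(s)-1/10\ge4$.
\item If it contains $f_k$, then $|s(f_k)-(s-\ell)|<1/N$. So
\[
J\ge\varphi(s)-\varphi(s-\ell)-\tfrac15-\tfrac KN\ge4 .
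\]
\item If it contains $f_{k-1}$, then $s(f_{k-1})-s>\Lambda-2/N$. This forces $|s|<3/N$ and $|s(f_{k-1})-\Lambda|<3/N$. So
\[
J\ge\varphi(0)-\varphi(\Lambda)-\tfrac15-\tfrac{6K}N\ge4 .
\]
\end{itemize}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{markov}.}

Consider the open intervals
\[
O_0=\{-j_n(\alpha):0<\alpha<3/8\},\qquad O_1=\{-j_n(\alpha):3/4<\alpha<1\}.
\]
By Theorem \ref{unique} and the proof of Lemma \ref{cycle}, at a state in $O_b$ the strategic type mixes, Player 2 plays $b$, and probe $n$ leads exactly to $e_0=0$.

We first show that both intervals are reached with positive probability from every prior. In $G(\theta)$, the mixer $[N]$ adds $2$ to the state and $*$ adds the negative irrational number $j_*$, whatever $\alpha$ is. The nonnegative integer combinations of these two numbers are dense in $\mathbb{R}$. Fix a compact interval $Q$ of length $|j_*|+3$. Fix also open intervals $O_b'$ whose closures lie in the intervals $O_b$ of $G(\theta)$. By compactness, there is a finite list of strings of these two signals such that, for each $b$, every state in $Q$ is taken into $O_b'$ by one of them. On a small enough $\G(\theta)$, the same strings lead into the perturbed $O_b$, because the increments change uniformly little. From any initial state, repeating one of the two signals leads into $Q$. Every finite string has positive probability, which proves the claim.

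At a state in $O_b$ we have $\Gamma=0$. By (\ref{gain}), $J\ge9/5$ on $O_0$ and $J\le6/5$ on $O_1$. Since $z_n=e_0$, formula (\ref{jumps}) reads
\[
J=d_n\gamma_n-R(f_0).
\]
Recall that $|\ell-\Lambda|\ge1/2$. If $\ell>\Lambda$, then $f_0$ is outside the window and $R(f_0)=0$. If $\ell<\Lambda$, then $f_0$ is interior and $|s(f_0)-(\Lambda-\ell)|<2/N$. In that case (\ref{R}) puts $R(f_0)$ within $0.11$ of $\varphi(\Lambda-\ell)$. Either way, $d_n\gamma_n$ is larger on $O_0$ than on $O_1$ by at least $0.6-0.22>0$.

The expected reply at state $0$ therefore depends on the preceding state, and the equilibrium is not stationary Markov. Also, $\gamma_n<2$ on $O_1$. So at state $0$, where she is indifferent between $0$ and $2$, Player 2 chooses $0$ with positive probability. \qed

\subsection{Proof of Theorem \ref{longrun}.}

Condition on the strategic type. By (\ref{bayes}), the increments of $x_t$ are bounded. Given the public history, their mean is minus the relative entropy of $\rho_\alpha$ with respect to $\rho_S$. By linear independence, this entropy is bounded away from zero over $\alpha\in[0,1]$. The strong law for bounded martingale differences gives $x_t\to-\infty$, which proves (i).

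For $b\in\{0,1\}$, let $Z_b$ be the set of states $z<0$ that are farther than $2/N$ from every switching point and have $b^*(z)=b$. By Lemma \ref{cycle} and Theorem \ref{unique}, play is $(H,1)$ on $Z_1$ and $(L,0)$ on $Z_0$.

Suppose that the current state is $z<-N-2$. Then $(T\bar b)(z)=\theta_\ell$ and all $z_{[m]}$ are negative. Apply (\ref{count}) to $g_m=1_{\{z_{[m]}\in Z_1\}}$ and to $g_m=1-1_{\{z_{[m]}\in Z_0\}}$. Since $\rho_\alpha$ is within $5/N$ of the uniform distribution on the mixers, (\ref{N}) shows that the next state is in $Z_1$ with conditional probability at least $\theta_\ell-\omega$, and in $Z_0$ with conditional probability at least $1-\theta_\ell-\omega$.

By (i) this applies in all but finitely many periods. By the same strong law, the lower limits of the two frequencies are at least these two positive numbers. The frequencies sum to at most one, so their limit points are within $\omega$ of $\theta_\ell$ and $1-\theta_\ell$. Since $|\theta_\ell-\theta|+\omega<\eps$, (ii) follows. \qed

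\subsection{Proof of Theorem \ref{positive}.}

In this proof we index $E$ by the log-odds $x$. Put
\[
g_\pm(\alpha)=\log\frac{\rho_H(\pm)}{\rho_\alpha(\pm)},\qquad
\Delta=\frac{(1-\delta)c}{\delta(q_H-q_L)},\qquad
v^*=1-c-\frac{c(1-q_H)}{q_H-q_L},
\]
and $x_\pm(\alpha)=x+g_\pm(\alpha)$. Given continuation payoffs $w_\pm$, the action $H$ is optimal if and only if $w_+-w_-\ge\Delta$, and $L$ is optimal if and only if $w_+-w_-\le\Delta$.

We use the self-generation method of \cite{APS}, with the posterior as a state. Call $(\alpha,\beta,w_+,w_-)$ \emph{admissible} at $x$ for a correspondence $W$ if both players' actions are optimal and $w_\pm\in W(x_\pm(\alpha))$. Call $W$ \emph{self-generating} if each point of $W(x)$ is a convex combination of values of admissible tuples. With public randomization, $E$ is the largest bounded self-generating correspondence, and it is convex-valued. The closure of its graph is again self-generating, because the constraints are closed and two tuples suffice for each convex combination. Hence $E(x)=[\lv(x),\uv(x)]$, with $\lv$ lower and $\uv$ upper semicontinuous. Always playing $L$ shows that $\lv\ge0$.

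\emph{Step 1: $\limsup_{x\to-\infty}\uv(x)\le\max\{0,v^*\}$.} Let $\mu<\tau$. An admissible tuple with $\alpha=0$ has $b=0$, so its value is at most $\delta\max\{w_+,w_-\}$. If $\alpha>0$, then $H$ is optimal, and the value is at most
\[
(1-\delta)(1-c)+\delta\big(w_+-(1-q_H)\Delta\big)=(1-\delta)v^*+\delta w_+ .
\]
The increments $g_\pm$ are bounded, so taking upper limits proves the claim. If $v^*\le0$, this already gives $\lv(x)\to0$. In Steps 2--4 we assume $v^*>0$.

\emph{Step 2: $\uv(x)\ge v^*-\Delta$ for every $x$.} Otherwise, enlarge $E(x)$ to $[\lv(x),v^*]$. The tuple $\alpha=1$, $b=1$, $w_+=v^*$, $w_-=v^*-\Delta$ leaves the posterior unchanged. It is admissible for the enlarged correspondence and has value $v^*$. The enlarged correspondence is then self-generating, which contradicts the maximality of $E$.

\emph{Step 3: $\lv(x)\le v^*$ for all sufficiently negative $x$.} Choose $\zeta\in(0,\Delta)$ with $\delta(v^*+\zeta)<v^*$. By Step 1 we can choose $\hat x$ with two properties. First, $\uv\le v^*+\zeta$ on $(-\infty,\hat x+g_+(0)]$. Second, $b=0$ is the best reply whenever $x\le\hat x$ and $\alpha\le\tau/2$.

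Let $X=\{x:\lv(x)>v^*\}$, and take $x\in X$ with $x\le\hat x$. No admissible tuple at $x$ has $\alpha\le\tau/2$, since its value would be at most $\delta(v^*+\zeta)<v^*$. So, for each $\alpha\in[0,\tau/2]$, the interval
\[
\big[\lv(x_+(\alpha))-\uv(x_-(\alpha)),\ \uv(x_+(\alpha))-\lv(x_-(\alpha))\big]
\]
of feasible values of $w_+-w_-$ lies strictly above or strictly below $\Delta$. At $\alpha=0$ it lies above. By semicontinuity, each alternative defines a relatively open set of $\alpha$. Since $[0,\tau/2]$ is connected, the interval lies above $\Delta$ for all these $\alpha$.

By Step 2, it follows that $\lv(x_+(\alpha))>v^*$ for these $\alpha$. It also follows that $\uv(x_-(0))<v^*+\zeta-\Delta<v^*$. That is,
\begin{equation}\label{spread}
x+[g_+(\tau/2),g_+(0)]\subset X,\qquad x+g_-(0)\notin X .
\end{equation}
Choose an integer $k$ with $k(g_+(0)-g_+(\tau/2))>|g_-(0)|$. Suppose that $x\in X$ and $x':=x+kg_+(0)\le\hat x$. Iterating the first part of (\ref{spread}) gives $[x+kg_+(\tau/2),\,x']\subset X$. This interval contains $x'+g_-(0)$, which contradicts the second part of (\ref{spread}) at $x'$. So $X$ is bounded below.

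\emph{Step 4: $\lv(x)\to0$.} For sufficiently negative $x$, take $\alpha=0$, $b=0$, and
\[
w_+=\lv(x_+(0)),\qquad w_-=\max\{\lv(x_-(0)),\,w_+-\Delta\}.
\]
By Steps 3 and 2, $w_+-\Delta\le v^*-\Delta\le\uv(x_-(0))$. The tuple is therefore admissible, and
\[
\lv(x)\le\delta\max\{\lv(x_+(0)),\lv(x_-(0))\}.
\]
Hence $\limsup\lv\le\delta\limsup\lv$ as $x\to-\infty$, so $\lv(x)\to0$.

\emph{Step 5: the equilibria.} Choose $\bar x$, with corresponding belief below $\tau$, such that $\lv\le\Delta$ on $(-\infty,\bar x+g_+(0)]$. Starting from $x_0\le\bar x$, prescribe $(L,0)$ until $x_t$ first exceeds $\bar x$, and from then on an equilibrium with payoff $\lv(x_t)$. Up to and including that time, all continuation payoffs lie in $[0,\Delta]$. So $L$ is optimal in the first phase, and this profile is an equilibrium. Conditional on the strategic type, $e^{x_t}$ is a nonnegative martingale. By the maximal inequality, the first phase ends with probability at most $e^{x_0-\bar x}=O(\mu_0)$. \qed

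\end{document}
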